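# A note on the dominance between on/off formulations for resource-constrained project scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Artigues showed that, for resource-constrained project scheduling with positive integer durations, his on/off time-indexed formulation (OODDT) is stronger than the formulation (KF) derived from the work of Kaplan, Klein, and Demeulemeester and Herroelen. That is, the linear programming relaxation of the first is contained in that of the second, strictly for some instances. We give a short, self-contained proof of this theorem. Each on/off variable is a difference of two terms of a nondecreasing sequence, and the duration, non-preemption and precedence constraints of (KF) each follow from this in one displayed line. No integrality theorem is used. One more line gives the same conclusion for Klein's precedence constraints, which are not implied by the relaxation of (KF).

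## 1 Introduction

An instance of the resource-constrained project scheduling problem (RCPSP) consists of a finite set $V$ of activities, a set $E$ of precedence pairs and a set $\mathcal R$ of resources. Activity $i$ runs without interruption for $p_i$ periods. While running, it uses $r_{ik}$ of the $R_k$ available units of resource $k$. If $(i,j)\in E$, then $j$ cannot start until $i$ is complete.

The start time of $i$ lies between two integers $ES_i$ and $LS_i$, with $0\le ES_i\le LS_i$. We write $EC_i=ES_i+p_i$ and $LC_i=LS_i+p_i$. The horizon $H=\{0,\dots,UB\}$ contains all time windows, so $LC_i\le UB$. As in Theorem 1 of Artigues [3], all durations are integers $p_i\ge1$, because (KF) is not defined for zero durations.

An on/off formulation has a binary variable $\mu_{it}$ that equals 1 when $i$ runs during $[t,t+1)$. Let $P(F)$ denote the feasible set of the linear programming (LP) relaxation of such a formulation $F$. We call $F$ *stronger* than $F'$ if $P(F)\subseteq P(F')$ for every instance and the inclusion is strict for at least one instance. This is the sense in which (OODDT) is shown to be stronger than (KF) in [3]. Our aim is to simplify the proof of that result.

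Section 2 states the two formulations and reviews earlier arguments. Section 3 gives the proof. Section 4 deals with Klein's precedence constraints, and Section 5 compares the proof with the earlier arguments.

## 2 Known results on on/off formulations

We state the LP relaxations directly. For convenience, $\mu_{it}$ is defined for every integer $t$. Both relaxations contain the constraints

$$\sum_{i\in V} r_{ik}\mu_{it}\le R_k \qquad \forall t\in H,\ \forall k\in\mathcal R \tag{1}$$

$$\mu_{it}=0 \qquad \forall i\in V,\ \forall t\notin\{ES_i,\dots,LC_i-1\} \tag{2}$$

$$0\le\mu_{it}\le1 \qquad \forall i\in V,\ \forall t\in\{ES_i,\dots,LC_i-1\}. \tag{3}$$

The other constraints of (OODDT) are all built from one kind of sum, which we abbreviate as

$$\xi_{it}=\mu_{it}+\mu_{i,t-p_i}+\mu_{i,t-2p_i}+\cdots \tag{4}$$

By (2), the terms with a negative time index vanish, so the sum is finite. The set $P(OODDT)$ is defined by (1–3) and

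$$\xi_{jt}\le\xi_{i,t-p_i} \qquad \forall (i,j)\in E,\ \forall t\in H \tag{5}$$

$$\xi_{i,LC_i-1}=1 \qquad \forall i\in V \tag{6}$$

$$\xi_{i,t-1}\le\xi_{it} \qquad \forall i\in V,\ \forall t\in H\setminus\{0\}. \tag{7}$$

Once the abbreviation is expanded, these are constraints (23), (25) and (26) of [3]. No equivalence between formulations is being assumed.

Formulation (KF) originates in the models of Kaplan [7] and Klein [8]. We use the version of Demeulemeester and Herroelen [6], as corrected in [3]. The set $P(KF)$ is defined by (1–3) and

$$\sum_{q=ES_i}^{LC_i-1}\mu_{iq}=p_i \qquad \forall i\in V \tag{8}$$

$$p_i(\mu_{it}-\mu_{i,t+1})\le 1+\sum_{q=t-p_i+1}^{t-1}\mu_{iq} \qquad \forall i\in V,\ \forall t\in\{ES_i,\dots,LC_i-2\} \tag{9}$$

$$\mu_{jt}\le\mu_{i,t-p_i} \qquad \forall (i,j)\in E,\ \forall t\in H,\ t-p_i\le EC_i-1 \tag{10}$$

$$\mu_{jt}\le\sum_{q=EC_i-1}^{t-p_i}\mu_{iq} \qquad \forall (i,j)\in E,\ \forall t\in H,\ t-p_i\ge EC_i. \tag{11}$$

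These are constraints (30–33) of [3]. They express duration (8), non-preemption (9) and precedence (10–11). We have corrected two evident misprints of [3]: the precedence constraints range over $E$ rather than over all pairs, and the ranges in (2–3) apply to all $p_i\ge1$ rather than only to $p_i=1$.

For an actual schedule, $\xi_{it}$ indicates that $i$ has started by time $t$. It is the step variable of Pritsker and Watters [10], and (5) is the disaggregated precedence constraint of Christofides et al. [5]. We take the correspondence (4) between step and on/off variables from [3]. The later article [4] extends the comparison of formulations and attributes much of its reasoning to the thesis of Sousa [12]. We know [4] through its abstract and the account in [2], and make no claim about the details of its proofs.

Three earlier lines of argument bear on the inclusion $P(OODDT)\subseteq P(KF)$.

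- The proof in [3] manipulates the expanded sums (4).
- Without resource constraints, the step formulation has a totally unimodular matrix and hence an integral relaxation [13, 11, 9]. The inclusion can be deduced from this.
- Andrade [1] studies generator maintenance scheduling, without precedence constraints. From a formulation in start variables, he derives the duration equation (Lemma 3.1) and a time-reversed analogue of (9) (Lemma 3.2 and Proposition 3.5).

Our treatment of (9) is Andrade's argument with time reversed, written in step variables. Our example for strictness is the one in [3]. The proof below does not assume any result from these works.

## 3 A short proof of the dominance theorem

**Theorem 1** (Artigues [3]). *On instances with positive integer durations, (OODDT) is stronger than (KF).*

*Proof.* Let $\mu\in P(OODDT)$. Since (1–3) are shared, only (8–11) need to be checked. Fix an activity $i$ and drop its index. By (2–4) and (7), the sequence $\xi_t$ is zero for $t<ES$ and nondecreasing on the integers $t\le UB$, and

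$$\mu_t=\xi_t-\xi_{t-p}. \tag{12}$$

No time index used below exceeds $UB$.

*Duration.* Since $\mu_{LC}=0$, equation (12) gives $\xi_{LS}=\xi_{LC}$. Hence $\xi$ is constant on $\{LS,\dots,LC\}$, and the constant is 1 by (6). Grouping the indices $q$ modulo $p$ gives (8):

$$\sum_{q=ES}^{LC-1}\mu_q=\xi_{LS}+\dots+\xi_{LC-1}=p.$$

*Non-preemption.* Let $ES\le t\le LC-2$. For each $q\in\{t-p+1,\dots,t\}$, monotonicity gives

$$\mu_t-\mu_{t+1}=(\xi_{t-p+1}-\xi_{t-p})-(\xi_{t+1}-\xi_t)\le\xi_q-\xi_{q-p}=\mu_q.$$

Adding these $p$ inequalities and bounding the last term $\mu_t$ on the right by 1 gives (9).

*Precedence.* Let $(i,j)\in E$ and $t\in H$. Put $b=t-p$ and $a=\min(b,EC-1)$. Whichever of (10) and (11) applies, its right-hand side is $\sum_{q=a}^{b}\mu_q$. By (12), we have $\xi_a=\mu_a$ because $a-p<ES$, and $\xi_q-\xi_{q-1}\le\mu_q$ because $\xi_{q-p}\le\xi_{q-1}$. Together with (4) and (5), this gives

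$$\mu_{jt}\le\xi_{jt}\le\xi_b=\xi_a+\sum_{q=a+1}^{b}(\xi_q-\xi_{q-1})\le\sum_{q=a}^{b}\mu_q.$$

Thus $\mu\in P(KF)$.

*Strictness.* Take one activity with $p=2$, $ES=0$ and $LC=UB=3$, and no resources or precedence pairs. The point $\mu_0=\mu_1=\mu_2=\frac23$ satisfies (8) and makes every left-hand side of (9) zero, so it lies in $P(KF)$. It violates (6), since $\xi_2=\mu_2+\mu_0=\frac43$. $\square$

## 4 Klein's precedence constraints

In place of (10–11), Klein's formulation [8] uses

$$p_i\mu_{jt}\le\sum_{q=ES_i}^{t-1}\mu_{iq} \qquad \forall (i,j)\in E,\ \forall t\in\{ES_j,\dots,LC_i-1\}. \tag{13}$$

Constraints (10–11) are described in [3] as stronger than (13), but this does not hold as an inclusion of LP relaxations. Take two activities with $E=\{(1,2)\}$, no resources, and

$$p_1=2,\quad ES_1=0,\quad LC_1=6,\qquad p_2=1,\quad ES_2=2,\quad LC_2=UB=7.$$

Set $\mu_{1,t}=\frac13$ for $0\le t\le5$, set $\mu_{2,5}=1$, and set all other variables to zero. Constraints (8) hold, and so do (9), whose left-hand sides are at most 1. The only constraint among (10–11) with a nonzero left-hand side is (11) at $t=5$, which reads $1\le\frac13+\frac13+\frac13$. The point therefore lies in $P(KF)$. However, (13) at $t=5$ would require $2\le\frac53$.

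Dominance over Klein's formulation thus needs its own argument, which is equally short.

**Proposition 2.** *On instances with positive integer durations, (OODDT) is stronger than the formulation obtained by adding (13) to (KF). In particular, it is stronger than Klein's formulation.*

*Proof.* Let $\mu\in P(OODDT)$, and let $i,j,t$ be as in (13). Grouping the indices modulo $p_i$, then using monotonicity and (5), we get

$$\sum_{q=ES_i}^{t-1}\mu_{iq}=\xi_{i,t-p_i}+\dots+\xi_{i,t-1}\ge p_i\,\xi_{i,t-p_i}\ge p_i\,\xi_{jt}\ge p_i\,\mu_{jt}.$$

Theorem 1 gives the remaining constraints. Its example has $E=\emptyset$, so it also shows strictness here. $\square$

## 5 Concluding remarks

The simplification comes from using the difference (12) in place of the expanded sums (4). In [3], non-preemption requires a case distinction and several rewritings of a system of $p_i-1$ inequalities between such sums. The two precedence families are also handled there separately, the second by matching the terms of two sums. Here non-preemption and precedence take one chain of inequalities each.

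The duration step is also more complete. The computation written in [3] yields only $\sum_q\mu_{iq}\ge p_i$, and it applies (7) at times after $LC_i$, which may lie outside $H$. The observation $\xi_{i,LS_i}=\xi_{i,LC_i}$ gives the equality without leaving the horizon.

A complete proof through integrality has three parts:

1. Identify (OODDT) with the step formulation, which requires showing that $\xi_{i,LS_i}=1$.
2. Show that the polytope without resource constraints is integral, for instance by total unimodularity and the Hoffman–Kruskal theorem.
3. Check (8–11) at its integer points, where each $\xi_i$ is a nondecreasing 0–1 sequence.

That route has the merit of applying to every linear inequality valid for the schedules that respect the time windows and precedences. For Theorem 1, however, its second part is unnecessary: as Section 3 shows, the check in the third part works just as briefly for fractional nondecreasing sequences.
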